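# Quantizing Without Multiplying: Tight Error Laws for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookup-based matrix multiplication is fast largely because its encoder does very little. MADDNESS, for example, encodes a row by comparing a few entries with thresholds. Its authors left open whether the resulting error is controlled by the spectrum of the data. We answer this question with matching upper and lower bounds, assuming exact tables and a known data distribution.

For every log-concave distribution in every dimension, some MADDNESS hash tree of depth $b$ has squared error within a universal constant of the best $b$-bit quantizer of any kind. Using $C$ shallow trees in parallel, as MADDNESS does, is weaker. Over log-concave distributions with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the worst-case error of the best such forest is, up to universal constants,

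$$\min_k\Big\{\sum_{i>k}\lambda_i+\frac{k^2}{C^2}\sum_i\lambda_i\Big\}.$$

We also determine the law for $r$ rounds of comparisons, up to factors depending only on $r$. The upper bounds extend to arbitrary $N$-row matrices at the cost of powers of $\log N$.

## 1. Introduction

Many fast methods for approximating a matrix product $AB$ replace each row of $A$ by a short code, then use the code to look up precomputed products with $B$. Finding the code usually requires a nearest-neighbor search, which is itself a matrix product. MADDNESS (Blalock & Guttag, 2021) removes this search. Its encoder is a collection of small decision trees, each of which reads at most four entries of the row.

We ask how much accuracy such an encoder must give up. Blalock and Guttag expected the error to rise with the Frobenius norm of $A$ and to fall as its singular values concentrate. They identified a bound of this kind for the encoder as the piece missing from their analysis. There is reason to doubt that a strong bound exists, since axis-aligned trees can be far worse than K-means on general data (Gamlath et al., 2021).

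For illustration, suppose that the rows are log-concave and high-dimensional, with covariance eigenvalues $\lambda_i=i^{-2}$. Table 1 shows what our results give. Restricting the encoder to comparisons costs only a constant factor. Choosing the comparisons without seeing earlier answers costs a polynomial factor, and a second round recovers most of the lost exponent.

| Encoder, with $\Theta(C)$ bits | Best squared error |
|---|---|
| Any quantizer | $\Theta(C^{-1})$ |
| One MADDNESS tree of depth $C$ | $\Theta(C^{-1})$ |
| $C$ trees of depth four | $\Theta(C^{-2/3})$ |
| Two rounds of comparisons | $\Theta(C^{-8/9})$ |
| Three rounds of comparisons | $\Theta(C^{-26/27})$ |

**Table 1: Worst case over log-concave distributions with $\lambda_i=i^{-2}$.**

We make the following contributions:

- A proof that the MADDNESS hash family matches optimal vector quantization on every log-concave distribution, up to a universal constant and with no extra bits.
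- A spectral guarantee for the greedy tree learner of MADDNESS when it evaluates every split index. We also show that its default shortlist of four indices admits no such guarantee.
- The worst-case error, for every spectrum, of a forest of shallow trees and of any fixed number of rounds of comparisons on log-concave data. For power-law spectra, $\Theta(\log\log b)$ rounds are necessary and sufficient for $b$ comparisons to match $b$-bit quantization up to a constant.

### 1.1 Problem Formulation

Let $x\in\mathbb R^D$ be a random row with covariance $\Sigma\neq0$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Write $\tau_k=\sum_{i>k}\lambda_i$, so that $\tau_0=\operatorname{tr}\Sigma$. A matrix $A\in\mathbb R^{N\times D}$ with $N\ge2$ corresponds to the uniform distribution on its rows.

An encoder maps $x$ to a code, and a decoder maps the code to $\hat x$. The *error* is $\mathbb E\|x-\hat x\|^2$. Tables built from the decoder return $\hat x^\top B$. Their mean squared error is at most $\|B\|_2^2$ times the error, with equality when $B$ is orthogonal.

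A *comparison* is a test $x_j\ge t$. We study three kinds of encoder:

- A **depth-$b$ hash** is a balanced tree of comparisons in which all nodes of a level use the same index $j$. Each leaf stores a prototype.
- A **$C$-codebook forest** consists of $C$ depth-four hashes. Its decoder adds one prototype in $\mathbb R^D$ from each tree. The trees may read any columns.
- An **$(r,C)$-encoder** makes at most $C$ comparisons in each of $r$ rounds. Each round may depend on the answers from earlier rounds.

Our lower bounds allow arbitrary decoders. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal unless we say otherwise.

## 2. Related Work

### 2.1 Quantization with Trees

Tree-structured and predictive quantizers are classical (Gersho & Gray, 1992). Dasgupta & Freund (2008) and Vempala (2012) obtain trees that adapt to intrinsic dimension by using random projections or a random rotation. Both require the multiplications that we wish to avoid. See Bazzani & Dasgupta (2026) for a recent account of k-d trees.

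Explainable clustering (Dasgupta et al., 2020) compares axis-aligned trees with K-means on arbitrary data. With $K$ leaves the ratio can be $\Omega(K)$ (Gamlath et al., 2021), and it is $O(K\log\log K)$ (Gupta et al., 2023). A constant fraction of extra leaves reduces it to $\tilde\Theta(\log^2K)$ (Makarychev & Shan, 2022). These guarantees do not give logarithmic depth. For log-concave data we obtain a constant ratio at depth exactly $\log_2K$, with one index per level.

### 2.2 Spectral Bounds

Reverse water-filling gives the rate-distortion function of a Gaussian (Cover & Thomas, 2006). It also gives the asymptotic quantization error of many Gaussian processes (Luschgy & Pagès, 2004). Recent work studies the limits of quantized matrix products (Ordentlich & Polyanskiy, 2026; Harbuzova et al., 2026) and product quantization after a rotation (Liberty et al., 2026). These works do not restrict the encoder to comparisons.

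Our proofs borrow several ideas. We select columns using a lemma of Boutsidis et al. (2014) and quantize single columns as in Pierce (1970). The quantity $\operatorname{tr}S^2/\operatorname{tr}S$ in our greedy analysis also drives the analysis of randomly pivoted Cholesky (Chen et al., 2025). Deriving rate-distortion lower bounds from entropy bounds for log-concave vectors follows Marsiglietti & Kostina (2018). Hiding one scale of the input per round is in the spirit of Nemirovski (1994).

## 3. Background - MADDNESS and Water-Filling

**Training.** MADDNESS divides the columns into $C$ subspaces and grows one tree in each, independently. At each level it shortlists the four indices with the largest squared error. For each candidate it finds the best threshold in every bucket, and it keeps the candidate that leaves the least total squared error. It then refits all prototypes jointly by ridge regression. We use unpenalized least squares for this last step.

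**Water-filling.** For $b\ge0$, choose $\theta\in(0,\lambda_1]$ and define $W(b)$ by

$$b=\frac12\sum_i\log_2^+\frac{\lambda_i}{\theta},\qquad W(b)=\sum_i\min(\lambda_i,\theta).\tag{1}$$

This is Shannon's distortion-rate function for $\mathcal N(0,\Sigma)$.

**Tail constant.** For a real random variable $\xi$, standardized to mean zero and variance one, let

$$\kappa(\xi)=\min_{2<p\le4}\frac{16\,\mathbb E(1+|\xi|)^p}{(p-2)^2}.$$

The *tail constant* $\kappa$ of $x$ is the supremum of this quantity over all nonconstant coordinates of $x$, conditioned on any axis-parallel box of positive probability. Two cases matter.

- If $x$ is log-concave, then $\kappa=O(1)$. Restrictions to boxes and marginals remain log-concave, and standardized log-concave variables have bounded fourth moments. This class includes all Gaussians and the uniform distribution on any convex body.
- For every $N$-row matrix, $\kappa=O(\log^2N)$. Here $|\xi|\le\sqrt N$, so taking $p=2+1/\ln(1+\sqrt N)$ gives $\mathbb E(1+|\xi|)^p\le4e$.

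## 4. Our Method

We keep the hash family of MADDNESS and change how its indices and thresholds are chosen. Our constructions track the *residual covariance* $S=\mathbb E\operatorname{Cov}(x\mid\text{bucket})$. When the prototypes are bucket means, the error is $\operatorname{tr}S$.

### 4.1 Choosing the Columns

Given a rank $k$, we select at most $2k$ columns and assign them weights. The weights ensure that quantizing these columns accurately reduces the error in all $D$ columns to $O(\tau_k)$.

### 4.2 Choosing the Thresholds

To build one deep tree, we visit the selected columns in order. Each receives just enough levels to bring its weighted residual variance below a common target. Later columns are cheaper because the earlier answers have already located them approximately. A determinant argument shows that the total depth fits within the water-filling rate.

A forest cannot share answers between trees. We therefore divide its comparisons evenly among the selected columns. Each column is resolved to relative precision about $k/C$, which explains the second term in our error law. To use $r$ rounds, we repeat this step on the residual covariance.

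### 4.3 Theoretical Guarantees

Our first result says that the hash family is as accurate as any quantizer on log-concave data, up to a constant. See Appendix B for the proof.

**Theorem 4.1 (Optimality of the Hash Family).** *Let $b\ge0$ be an integer.*

*(a) If $x$ has tail constant $\kappa$, some depth-$b$ hash has error $O(\kappa^2)\,W(b)$.*

*(b) If $x$ is log-concave, every quantizer with at most $2^b$ outputs has error $\Omega(W(b))$.*

*Hence, for log-concave $x$, the best depth-$b$ hash and optimal K-means with $K=2^b$ both have error $\Theta(W(b))$.*

Greedy training also reaches the water-filling bound, using $O(\kappa)$ times as many levels. The proof is in Appendix C.

**Theorem 4.2 (Error of Greedy Training).** *Let $x$ have tail constant $\kappa$. Grow a depth-$b$ hash by the greedy rule of Section 3, evaluating every index at every level. For all $0<\varepsilon\le1$, its error is at most*

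$$(1+\varepsilon)\,W\!\left(\frac{\varepsilon b}{2\kappa}\right).$$

For forests and rounds, define $E_0(C)=\tau_0$ and

$$E_r(C)=\min_{k\ge0}\Big\{\tau_k+\frac{k^2}{C^2}E_{r-1}(C)\Big\}.\tag{2}$$

The lower bounds use two classes of distributions. We call a Gaussian *stationary* if its covariance is invariant under a transitive group of coordinate permutations, such as cyclic shifts. The *Haar Gaussian* with a given spectrum has the Haar wavelets, ordered from coarse to fine, as its eigenvectors. To define it, we pad the spectrum with zeros until $D$ is a power of two.

**Theorem 4.3 (Error of a Forest).**

*(a) If $x$ has tail constant $\kappa$, some $C$-codebook forest has error*

$$O(1)\cdot\min_{k\ge0}\Big\{\tau_k+\kappa\frac{k^2}{C^2}\tau_0\Big\}.$$

*(b) If $x$ is a stationary Gaussian, or the Haar Gaussian with any spectrum, every $C$-codebook forest has error $\Omega(E_1(C))$.*

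Centering a matrix does not increase its singular values. Part (a) therefore gives, for every matrix $A$, a forest whose reconstruction $\hat A$ satisfies

$$\|\hat AB-AB\|_F^2\le O(\|B\|_2^2)\,\min_k\Big\{\|A-A_k\|_F^2+\Big(\frac{k\log N}{C}\Big)^2\|A\|_F^2\Big\}$$

for all $B$. Here $A_k$ is the best rank-$k$ approximation of $A$. This is the dependence that Blalock and Guttag anticipated.

**Theorem 4.4 (Error of $r$ Rounds).** *Let $r,C\ge1$.*

*(a) If $x$ has tail constant $\kappa$, some $(r,C)$-encoder has error at most $(288\kappa)^rE_r(C)$.*

*(b) If $x$ is the Haar Gaussian with any spectrum, every $(r,C)$-encoder has error at least $\frac1{32}(1200r^2)^{-2r}E_r(C)$.*

Appendix D proves both theorems.

## 5. Examples

### 5.1 How Many Rounds Are Needed?

For power-law spectra, recursion (2) can be solved explicitly. The calculation is in Appendix E.

**Corollary 5.1 (Power Laws).** *Fix $\alpha>0$, let $\lambda_i=i^{-1-\alpha}$ for $i\le D$, and set $q=\alpha/(\alpha+2)$. With constants depending only on $\alpha$:*

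*(a) If $D\ge2C$, then $W(C)=\Theta(C^{-\alpha})$ and $E_r(C)=\Theta(C^{-\alpha(1-q^r)})$.*

*(b) Let $D\ge2b$ and $b\to\infty$. To reach error $O(b^{-\alpha})$ with $b$ comparisons in total,*

$$(1+o(1))\frac{\ln\ln b}{\ln(1+2/\alpha)}$$

*rounds are sufficient for every log-concave distribution with this spectrum and necessary for the Haar Gaussian.*

### 5.2 Does the Original Training Attain These Bounds?

It does not, for two separate reasons. In both examples we run the training on the distribution itself.

**The shortlist.** Let each subspace contain seven independent $\mathcal N(0,2)$ columns and $n\ge2$ copies of one $\mathcal N(0,1)$ variable $g$. The variable $g$ is independent of the noise columns and shared by all subspaces. Then $\tau_1/\tau_0=14/(n+14)$, so the data are nearly rank one for large $n$.

Before any of the four levels is added, at least four noise columns remain unsplit. Each has larger squared error than any copy of $g$. The shortlist thus contains only noise columns, and the code is independent of $g$. The error is at least $\frac n{n+14}\tau_0$ for every $C$.

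**Independent training.** Let every column equal $g$, and let the subspaces have equal size. All $C$ trees then produce the same partition, even if every index is evaluated. The code takes at most 16 values, so the Gaussian rate-distortion bound gives error at least $2^{-8}\tau_0$. By Theorem 4.3, a forest of the same size can achieve $O(\tau_0/C^2)$.

## 6. Discussion and Conclusion

Our results separate two features of MADDNESS. Encoding by comparisons loses only a constant factor on log-concave data. Running shallow trees in parallel can lose a polynomial factor, and recursion (2) gives the worst-case loss for every spectrum.

Several limits should be kept in mind. We bound approximation error, and do not analyze sampling error or 8-bit tables. Our constants are large, so the theorems describe scaling and say little about a single tree with 16 leaves. A depth-$b$ hash stores $2^b$ prototypes, as K-means does. For finite matrices, Appendix A gives a version with additive tables of polynomial size.

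The forest and round laws are worst-case over eigenvectors, and a favorable basis can do better. Outside the log-concave class, a quantizer can exploit structure such as clusters and beat $W(b)$, so we claim no optimality there. We have not run experiments.

The analysis suggests three changes worth testing: evaluate more split indices, train the trees jointly, and let a second group of trees encode the residual of the first.

## A. Thresholds and Column Weights

We begin with two facts about a single column.

**Lemma A.1 (Quantizing One Column).** *Let $\xi$ have variance $\sigma^2$, and let its standardization have tail constant at most $\kappa$.*

*(a) For every $m\ge1$, some step function $Q$ with at most $m$ pieces has $\mathbb E(\xi-Q(\xi))^2\le\kappa\sigma^2/m^2$.*

*(b) With $\pi(t)=\Pr[\xi\ge t]$, we have $\int\sqrt{\pi(t)(1-\pi(t))}\,dt\le\sigma\sqrt\kappa$.*

*Proof.* Standardize $\xi$ and take the minimizing $p$.

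For (a), let $F(u)=\int_0^u(1+|t|)^{-p/2}dt$. Its range has length $4/(p-2)$. Divide the range into $m$ equal parts, which divides $\mathbb R$ into $m$ intervals. Let $Q(u)$ be the point nearest zero in the closure of the interval containing $u$. Then

$$|u-Q(u)|\,(1+|u|)^{-p/2}\le|F(u)-F(Q(u))|\le\frac4{(p-2)m}.$$

Rearranging, squaring and taking expectations proves (a).

For (b), the integral is at most $2\int_0^\infty\sqrt{\Pr[|\xi|\ge t]}\,dt$. By Cauchy–Schwarz, its square is at most

$$4\int_0^\infty\Pr[|\xi|\ge t](1+t)^{p-1}dt\int_0^\infty(1+t)^{1-p}dt\le\frac{4\,\mathbb E(1+|\xi|)^p}{p(p-2)}\le\kappa.\qquad\square$$

**Lemma A.2 (Refinement).** *Consider a finite partition into boxes with residual covariance $S$, and integers $m_j\ge1$. One can cut each box at no more than $m_j-1$ thresholds in each column $j$ so that the new residual covariance satisfies*

$$S'\preceq S,\qquad S'_{jj}\le\kappa S_{jj}/m_j^2.\tag{3}$$

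*If the initial partition is trivial, (3) also holds for the residual of the least-squares regression of $x$ on a constant and the comparison bits.*

*Proof.* Apply Lemma A.1(a) to each column in each box and average over the boxes. The new reconstruction of $x_j$ is its $L^2$ projection onto a space containing the resulting step function, which gives the diagonal bound. Enlarging this space cannot increase the residual variance of any linear functional of $x$, so $S'\preceq S$.

For the last claim, a step function of $x_j$ is a constant plus a linear combination of its comparison bits. $\square$

**Additive tables.** For an $N$-row matrix, one can use least-squares residuals at every step, applying the thresholds to the residual columns. Each such column is uniform on $N$ numbers, so the same proof gives (3) with $\kappa=O(\log^2N)$. The encoder then compares $x_j$ with $t+\hat x_j$, where $\hat x_j$ is a sum of entries selected by earlier answers. No column needs more than $N$ pieces in a step. The proofs of Theorems 4.1(a) and 4.4(a) use refinement only through (3), so they also hold in this form, with tables of polynomial size.

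To select columns, we use the following published result.

**Theorem A.3 (Boutsidis et al., 2014, dual-set spectral-Frobenius sparsification).** *Let $v_1,\dots,v_D\in\mathbb R^k$ satisfy $\sum_jv_jv_j^\top=I$, let $c_1,\dots,c_D\ge0$, and let $k<m\le D$. There are weights $s_j\ge0$, at most $m$ of them nonzero, such that*

$$\sum_js_jv_jv_j^\top\succeq\big(1-\sqrt{k/m}\big)^2I,\qquad\sum_js_jc_j\le\sum_jc_j.$$

**Lemma A.4 (Column Weights).** *Let $0\preceq S\preceq\Sigma$ and $1\le k\le D$. There is a diagonal matrix $M$ with at most $2k$ nonzero entries such that:*

*(a) $\operatorname{tr}S'\le73\,\tau_k+24\operatorname{tr}(MS'M)$ whenever $0\preceq S'\preceq S$;*

*(b) $\operatorname{tr}(MSM)\le3\operatorname{tr}S$;*

*(c) for every $\eta>0$,*

$$\log_2\det(I+MSM/\eta)\le\sum_{i\le k}\log_2(1+\lambda_i/\eta)+2k+5\tau_k/\eta.$$

*Proof.* Write $S=V\Lambda V^\top+S^\perp$, where the columns of $V$ are the top $k$ eigenvectors of $S$. Since $S\preceq\Sigma$, we have $\Lambda_{ii}\le\lambda_i$ and $\operatorname{tr}S^\perp\le\tau_k$. Apply Theorem A.3 to the rows $v_j$ of $V$, with $m=2k$ and

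$$c_j=\frac{S^\perp_{jj}}{\operatorname{tr}S^\perp}+\frac{S_{jj}}{\operatorname{tr}S}+\frac{\|v_j\|^2}{k},$$

reading $0/0$ as $0$. If $2k>D$, take every weight equal to one instead. Set $M=\operatorname{diag}(\sqrt{s_j})$ and $H=V^\top M^2V$. Since $\sum_jc_j\le3$, we obtain (b) together with

$$H\succeq I/12,\qquad\operatorname{tr}H\le3k,\qquad\operatorname{tr}(MS^\perp M)\le3\tau_k.$$

For (a), let $u$ be centered with covariance $S'$, and write $u=Vz+u^\perp$ with $V^\top u^\perp=0$. The covariance of $u^\perp$ is at most $S^\perp$. Also,

$$\|z\|^2\le12\|MVz\|^2\le24\|Mu\|^2+24\|Mu^\perp\|^2.$$

Adding $\|u^\perp\|^2$ and taking expectations gives (a).

For (c), positive semidefinite matrices $P,P'$ satisfy $\det(I+P+P')\le\det(I+P)\,e^{\operatorname{tr}P'}$. Hence

$$\det(I+MSM/\eta)\le\det(I+\Lambda H/\eta)\,e^{3\tau_k/\eta}.$$

Every principal minor of $H$ is at most $\det(I+H)\le(1+\operatorname{tr}H/k)^k\le4^k$. Expanding in principal minors gives $\det(I+\Lambda H/\eta)\le4^k\prod_{i\le k}(1+\lambda_i/\eta)$. Finally, $3\log_2e<5$. $\square$

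## B. Proof of Theorem 4.1

### B.1 Constructing the Tree

Our tree wastes $O(\log\kappa)$ bits on each selected column. We recover these bits by raising the water level.

Let $\theta$ be as in (1), and set $L=2^{14}\kappa^2$. Let $k$ be the number of eigenvalues exceeding $L\theta$. Then

$$\tau_k\le L\,W(b),\qquad k\theta\le W(b).$$

If $k=0$, the constant decoder suffices. Otherwise put $\eta=L\,W(b)/k\ge L\theta$, and take $M$ from Lemma A.4 with $S=\Sigma$. For $i\le k$ we have $1+\lambda_i/\eta\le2\lambda_i/(L\theta)$. Since $\tau_k\le k\eta$, Lemma A.4(c) gives

$$\log_2\det(I+M\Sigma M/\eta)\le2b+k(8-\log_2L).\tag{4}$$

Visit the selected columns once each. On reaching column $j$, let $S$ be the current residual covariance and let $g_j=(MSM)_{jj}$. If $g_j\le\eta$, skip the column. Otherwise add

$$b_j=\Big\lceil\tfrac12\log_2(\kappa g_j/\eta)\Big\rceil$$

levels, all splitting on index $j$. In each bucket, these levels perform a binary search among the $2^{b_j}-1$ thresholds of Lemma A.2. The new residual covariance satisfies $S'\preceq S$ and $(MS'M)_{jj}\le\eta$.

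To bound the depth, put $P=I+MSM/\eta$ and $P'=I+MS'M/\eta$. All eigenvalues of $P^{-1/2}P'P^{-1/2}$ lie in $(0,1]$, and the smallest is at most $P'_{jj}/P_{jj}$. Therefore

$$\frac{\det P'}{\det P}\le\frac{P'_{jj}}{P_{jj}}\le\frac{2\eta}{g_j}.$$

The final determinant is at least one. Thus $\sum_j\log_2(g_j/2\eta)$, taken over the columns not skipped, is at most the left side of (4). There are at most $2k$ such columns, and each has

$$b_j\le\tfrac12\log_2(g_j/2\eta)+\tfrac12\log_2\kappa+\tfrac32.$$

It follows that

$$\sum_jb_j\le b+k\big(7+\log_2\kappa-\tfrac12\log_2L\big)=b.$$

Add arbitrary levels to reach depth $b$. Refinement never increases a diagonal entry of the residual covariance, so the final $S$ has $\operatorname{tr}(MSM)\le2k\eta$. By Lemma A.4(a), the error is at most $73\tau_k+48k\eta\le121L\,W(b)$. $\square$

### B.2 Bounding Every Quantizer

We use the slicing theorem, in the entropic form described by Bobkov & Madiman (2011). Here $h$ denotes differential entropy in nats.

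**Theorem B.1 (Klartag & Lehec, 2025).** *There is a universal $c_0>0$ such that every log-concave vector $y$ with nonsingular covariance satisfies $h(y)\ge\frac12\ln\det(2\pi e\,c_0\operatorname{Cov}y)$.*

Let $\hat x$ take at most $2^b$ values. Work in the eigenbasis of $\Sigma$, and put

$$d_i=\mathbb E(x_i-\hat x_i)^2/c_0,\qquad T=\{i:d_i<\lambda_i\}.$$

The vector $x_T$ is log-concave. By Theorem B.1 and the Gaussian maximum-entropy bound,

$$b\ln2\ge h(x_T)-h(x_T\mid\hat x)\ge\frac12\sum_i\ln^+\frac{\lambda_i}{d_i}.$$

The function $d\mapsto d+\theta\ln^+(\lambda_i/d)$ is minimized at $d=\min(\lambda_i,\theta)$. Summing over the positive eigenvalues and using (1) gives

$$\sum_id_i+2\theta b\ln2\ge W(b)+2\theta b\ln2.$$

The error $c_0\sum_id_i$ is therefore at least $c_0W(b)$. $\square$

## C. Proof of Theorem 4.2

**Lemma C.1 (Gain of One Level).** *If the residual covariance is $S\ne0$, one greedy level reduces the error by at least $\operatorname{tr}S^2/(\kappa\operatorname{tr}S)$.*

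*Proof.* Condition on a bucket, and let $\Gamma$ be the covariance within it. Put $\pi(t)=\Pr[x_j\ge t]$ and $c(t)=\operatorname{Cov}(x,\mathbf 1[x_j\ge t])$. Splitting at $t$ reduces the conditional error by

$$\frac{\|c(t)\|^2}{\pi(t)(1-\pi(t))}.$$

Let $g$ be the largest such reduction. Since $\Gamma e_j=\int c(t)\,dt$, Lemma A.1(b) gives $\|\Gamma e_j\|\le\sqrt{\kappa\,g\,\Gamma_{jj}}$.

Now average over the buckets and apply Cauchy–Schwarz. This gives $\|Se_j\|^2\le\kappa\,G_jS_{jj}$, where $G_j$ is the total gain from index $j$. Summing over $j$ yields $\operatorname{tr}S^2\le\kappa(\max_jG_j)\operatorname{tr}S$. $\square$

We now measure this gain in bits. For $0<w\le\tau_0$, let $\theta(w)\in(0,\lambda_1]$ solve $\sum_i\min(\lambda_i,\theta)=w$. Let $R$ be the inverse of $W$. The function $\theta(w)$ is increasing, and differentiating (1) gives

$$R'(w)=-\frac1{2\theta(w)\ln2}.$$

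Let $S$ be the residual covariance after $t$ levels, with eigenvalues $s_i\le\lambda_i$. We may assume that the error never reaches zero. Put $w_t=\operatorname{tr}S/(1+\varepsilon)$ and $\theta=\theta(w_t)$. Since $s_i\le\min(\lambda_i,\theta)+(s_i-\theta)_+$,

$$\varepsilon w_t=\operatorname{tr}S-w_t\le\sum_i(s_i-\theta)_+\le\frac{\operatorname{tr}S^2}{4\theta}.$$

By Lemma C.1,

$$w_t-w_{t+1}\ge\frac{4\varepsilon\theta}{\kappa(1+\varepsilon)^2}\ge\frac{\varepsilon\theta}{\kappa}.$$

Hence $R(w_{t+1})-R(w_t)\ge\varepsilon/(2\kappa)$. After $b$ levels, $R(w_b)\ge\varepsilon b/(2\kappa)$, which is the claimed bound. $\square$

## D. Analysis of Forests and Rounds

### D.1 Upper Bounds

Suppose that the current residual covariance is $S$. Fix $1\le k\le D$ and take $M$ from Lemma A.4. Give each selected column $\lfloor C/2k\rfloor$ thresholds, so that it may have at least $C/2k$ pieces. Once the bucket is known, these comparisons can all be made in one round.

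By (3) and Lemma A.4(b), $\operatorname{tr}(MS'M)\le12\kappa(k/C)^2\operatorname{tr}S$. Lemma A.4(a) then gives

$$\operatorname{tr}S'\le73\,\tau_k+288\,\kappa\frac{k^2}{C^2}\operatorname{tr}S.\tag{5}$$

This bound is trivial for $k=0$, and for $k>D$ it follows from the case $k=D$. Induction on the rounds proves Theorem 4.4(a).

In the first round, Lemma A.2 allows a decoder that is affine in the comparison bits. Placing each comparison in its own tree gives a $C$-codebook forest and proves Theorem 4.3(a). $\square$

### D.2 Lower Bound for the Haar Gaussian

Our strategy is to write $x$ as a sum of components of decreasing scale. We show that, at a typical coordinate, the first $i$ rounds are unaffected by the components at scale $i$ and below.

Write $E_i=E_i(C)$. For $i\ge1$, let $k_i$ be the least $k\ge1$ with $\tau_k\le(k/C)^2E_{i-1}$, and set $k_0=1$.

**Lemma D.1 (Critical Ranks).** *The sequence $E_i$ is positive and nonincreasing, and the sequence $k_i\le D$ is nondecreasing. For $i\ge1$,*

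$$E_i\le2\tau_{k_i-1},\qquad E_i\le2(k_i/C)^2E_{i-1}.$$

*Proof.* Positivity follows from $\tau_0>0$. Taking $k=0$ in (2) gives $E_1\le E_0$. The recursion is monotone, so $E_i$ is nonincreasing, and hence $k_i$ is nondecreasing. The two inequalities follow by taking $k=k_i-1$ and $k=k_i$ in (2). $\square$

Let $K_i$ be the largest power of two not exceeding $k_i$. Divide the coordinates into $K_i$ equal consecutive blocks, called *level-$i$ blocks*. These partitions are nested. Set

$$\gamma=(1200r^2)^{-2},\qquad v_i=\gamma^iE_i/4.$$

**Lemma D.2 (Nested Components).** *For the Haar Gaussian, there are matrices $\Sigma\succeq N_0\succeq\dots\succeq N_r\succeq0$ such that each $N_i$ has constant diagonal $v_i/D$ and is block diagonal with respect to the level-$i$ blocks.*

*Proof.* Let $\Pi_a$ project onto the first $2^a$ Haar vectors. It averages within $2^a$ equal blocks, so it is block diagonal with constant diagonal. With $\lambda_{2D}=0$, define

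$$N(\theta)=\sum_{a=0}^{\log_2D}\big(\min(\lambda_{2^a},\theta)-\min(\lambda_{2^{a+1}},\theta)\big)\Pi_a.$$

Its eigenvalue on the $n$th Haar vector is $\min(\lambda_{n'},\theta)$, where $n'=2^{\lceil\log_2n\rceil}\in[n,2n-1]$. Hence $N(\theta)$ is continuous and nondecreasing in $\theta$, it satisfies $N(\theta)\preceq\Sigma$, and

$$\operatorname{tr}N(\theta)\ge\frac12\sum_n\min(\lambda_n,\theta).$$

In particular, $\operatorname{tr}N(\lambda_{k_i})\ge\tau_{k_i-1}/2\ge v_i$. Choose $\theta_i\le\lambda_{k_i}$ with $\operatorname{tr}N(\theta_i)=v_i$, and put $N_i=N(\theta_i)$. The $\theta_i$ decrease because the $v_i$ do. Since $\theta_i\le\lambda_{K_i}$, all terms with $2^a<K_i$ vanish, which gives the block structure. $\square$

*Proof of Theorem 4.4(b).* Realize $x$ together with centered Gaussians $w_0,\dots,w_r$ of covariances $N_0,\dots,N_r$, so that

$$x-w_0,\quad w_0-w_1,\quad\dots,\quad w_{r-1}-w_r,\quad w_r$$

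are independent. Choose a coordinate $J$ uniformly and independently, and let $\beta_i$ be the level-$i$ block containing it. Define the hybrid inputs

$$x^{(i)}=x-w_i\mathbf 1_{\beta_i},$$

where the product is entrywise. By the block structure, given $J$, the vector $x^{(i)}$ is independent of the restrictions of $w_i,\dots,w_r$ to $\beta_i$.

*Coupling the runs.* Let $Q_i$ be the set of comparisons that the encoder makes in round $i$ on input $x^{(i-1)}$. Let $F_i$ be the event that some comparison in $Q_i$ has different answers on $x$ and on some $x^{(\ell)}$ with $\ell\ge i$.

If none of $F_1,\dots,F_i$ occurs, then the runs on $x,x^{(i)},\dots,x^{(r)}$ agree through round $i$. Indeed, by induction they agree with the run on $x^{(i-1)}$ through round $i-1$. They therefore all make the comparisons $Q_i$, and they receive the same answers.

*One comparison.* Condition on $J$ and $x^{(i-1)}$, which fixes $Q_i$. A comparison $x_j\ge t$ can distinguish $x$ from $x^{(\ell)}$ only if $j\in\beta_\ell$. In that case,

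$$x_j^{(\ell)}=x_j^{(i-1)}+(w_{i-1}-w_\ell)_j,\qquad x_j=x_j^{(\ell)}+(w_\ell)_j.$$

The two Gaussian terms are independent, with variances $(v_{i-1}-v_\ell)/D$ and $v_\ell/D$. Given the second, the answers differ only if the first lies in an interval of length $|(w_\ell)_j|$. The probability of this is at most

$$\frac1\pi\sqrt{\frac{v_\ell}{v_{i-1}-v_\ell}}\le\frac12\sqrt{\frac{v_\ell}{v_{i-1}}},$$

since each $v_\ell$ is at most a quarter of its predecessor. Summing over $\ell\ge i$ and using Lemma D.1, a comparison in $\beta_i$ causes $F_i$ with probability at most

$$\sqrt{v_i/v_{i-1}}\le3\sqrt\gamma\,K_i/C.$$

Comparisons outside $\beta_i$ never cause $F_i$.

*All comparisons.* Let $n_i$ count the comparisons of $Q_i$ in $\beta_i$. By the previous step,

$$\Pr[F_i\text{ and }n_i\le20rC/K_i]\le60r\sqrt\gamma=\frac1{20r}.$$

Let $n_i^*$ be the corresponding count in the run on $x$. That run is independent of $J$, so $\mathbb E\,n_i^*\le C/K_i$. Markov's inequality gives

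$$\Pr[n_i^*>20rC/K_i]\le\frac1{20r}.$$

If $F_i$ is the first of the events to occur, then $n_i=n_i^*$. Hence $\Pr[\bigcup_iF_i]\le1/10$. With probability at least $9/10$, the inputs $x$ and $x^{(r)}$ receive the same reconstruction.

*The error.* Given $J$ and $x^{(r)}$, the difference $x_J-\hat x_J(x^{(r)})$ is Gaussian with variance $v_r/D$. Its magnitude is below $\frac12\sqrt{v_r/D}$ with probability at most $1/\sqrt{2\pi}<2/5$. Thus $(x_J-\hat x_J(x))^2\ge v_r/(4D)$ with probability at least $1/2$. It follows that

$$\mathbb E\|x-\hat x\|^2=D\,\mathbb E(x_J-\hat x_J)^2\ge\frac{v_r}8=\frac{\gamma^rE_r}{32}.\qquad\square$$

The code of a $C$-codebook forest is determined by the $15C$ comparisons at its internal nodes, and these can be made in one round. Also, $E_1(15C)\ge E_1(C)/225$. This proves Theorem 4.3(b) for the Haar Gaussian.

### D.3 Lower Bound for Stationary Gaussians

By the same reduction, it suffices to consider $C$ fixed comparisons, whose answers we denote by $Z$. Put $k=k_1$ and $v=\delta E_1$, where $\delta\le1/2$ is a small universal constant.

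By Lemma D.1, $v\le\tau_{k-1}$. We can therefore choose $\theta\le\lambda_k$ so that the numbers $\nu_i=\min(\lambda_i,\theta)$ sum to $v$. This choice satisfies $\theta\le v/k$.

Write $x=y+w$, where $y$ and $w$ are independent Gaussians and $w$ has variance $\nu_i$ along the $i$th eigenvector. Both covariances are functions of $\Sigma$, so stationarity makes their diagonals constant:

$$\operatorname{Var}w_j=v/D,\qquad\operatorname{Var}y_j\ge\tau_0/(2D).$$

Let $h_2$ be binary entropy in nats and $\Phi$ the normal distribution function. Given $y$, the comparison $x_j\ge t$ has conditional entropy

$$\mathbb E\,h_2\!\left(\Phi\!\left(\frac{y_j-t}{\sqrt{v/D}}\right)\right)\le\sqrt{\frac v{\pi\tau_0}}\int_{\mathbb R}h_2(\Phi(u))\,du.$$

The integral is finite. Summing over the comparisons and using $E_1\le2(k/C)^2\tau_0$ gives

$$I(w;Z,y)\le H(Z\mid y)=O\big(C\sqrt{v/\tau_0}\big)=O(k\sqrt\delta).$$

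Let $I_i$ be the mutual information between $(Z,y)$ and the $i$th eigencomponent of $w$. These components are independent, so $\sum_iI_i\le I(w;Z,y)$. By the scalar Gaussian rate-distortion bound, even a decoder that knows $y$ has error at least

$$\sum_i\nu_ie^{-2I_i}\ge v-2\theta\sum_iI_i\ge v\big(1-O(\sqrt\delta)\big).$$

For small enough $\delta$ this is at least $v/2$, completing the proof of Theorem 4.3(b). $\square$

## E. Proof of Corollary 5.1

Constants in this section may depend on $\alpha$. We have $\tau_k=O((k+1)^{-\alpha})$, with a matching lower bound for $k\le D/2$. Balancing the two terms gives

$$\min_{k\ge0}\{\tau_k+k^2y\}=O(y^q)\qquad\text{for all }y>0.\tag{6}$$

*Part (a).* At rate $C$, at most $C$ eigenvalues exceed $4\theta$. Hence $W(C)\ge\tau_C/4=\Omega(C^{-\alpha})$. Conversely, the water level $\theta=\lambda_k$ uses $O(k)$ bits and has distortion $O(k^{-\alpha})$. Thus $W(C)=\Theta(C^{-\alpha})$.

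For $E_r$, considering $k\le C$ and $k\ge C$ separately in (2) gives $E_i\ge\min(\tau_C,E_{i-1})$. By induction, $E_i\ge\tau_C$. Restricting (2) to $k\le C$ therefore changes its value by at most a factor of two. In this range $\tau_k=\Theta((k+1)^{-\alpha})$, so

$$E_i=\Theta\big((E_{i-1}/C^2)^q\big).$$

Since $\alpha(1-q)=2q$, the numbers $u_i=\ln(E_iC^\alpha)$ satisfy $u_i=qu_{i-1}+O(1)$. Thus $u_r=q^r\alpha\ln C+O(1)$ uniformly in $r$, as claimed.

*Part (b), necessity.* An encoder making $b$ comparisons in $r$ rounds is an $(r,b)$-encoder. By Theorem 4.4(b) and part (a), error $O(b^{-\alpha})$ requires

$$q^r\ln b=O(r\ln2r).$$

For any fixed $\delta>0$ and large $b$, this fails when $r\le(1-\delta)\ln\ln b/\ln(1/q)$.

*Part (b), sufficiency.* Take $r=\lceil\ln\ln b/\ln(1/q)\rceil$, and give round $i$ a budget of $C_i=\lfloor b\,2^{-(r-i+1)}\rfloor$ comparisons. These budgets sum to at most $b$ and are positive for large $b$.

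Let $V_i$ be the error after round $i$. Since $\kappa=O(1)$, equations (5) and (6) give $V_i=O((V_{i-1}/C_i^2)^q)$. The numbers $u_i=\ln(V_ib^\alpha)$ therefore satisfy $u_i\le qu_{i-1}+O(r-i+1)$. It follows that

$$u_r\le q^r\alpha\ln b+O\Big(\sum_{j\ge0}(j+1)q^j\Big)=O(1),$$

so $V_r=O(b^{-\alpha})$. $\square$
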